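\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmarginratio=1:1, bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\E{{\mathbb E}}
\renewcommand\P{{\mathbb P}}
\newcommand\cC{{\mathcal C}}
\newcommand\cF{{\mathcal F}}
\newcommand\cH{{\mathcal H}}
\newcommand\cN{{\mathcal N}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The worst-case order of Gau{\ss}-Hermite schemes]{The worst-case order of Gau{\ss}-Hermite schemes for controlled diffusions with pathwise payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

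\begin{abstract}
We study the Markov chain scheme for controlled diffusions built from piecewise constant policies, Euler steps of length $h$ and an $M$-point Gau{\ss}-Hermite rule, $M\ge2$. The coefficients are bounded, Lipschitz in the state and $1/2$-H\"older in time, and may be degenerate and path-dependent. Let $\gamma=(M-1)/(2M-2+4^{1-M})$, so that $\gamma=4/9$ for two nodes. For every $\beta<\gamma$ and every bounded Borel payoff on path space, we prove that each of the discrete and continuous values is bounded by the other, up to any power of $h$, once the payoff in the latter is replaced by its supremum over balls of radius $h^\beta$. For bounded Lipschitz payoffs this gives two-sided error bounds of order $\beta$. The exponent is sharp when all state dimensions are allowed. For every $\beta>\gamma$, in a dimension depending on $\beta$, errors of size $h^\beta$ and of either sign occur for the running minimum of a function of time and state. This function depends on $h$, but its Lipschitz and H\"older constants do not.
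\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the error made when the Brownian motion in a stochastic control problem is replaced by a random walk with finitely many possible steps. For Markovian problems, this replacement yields the semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations \cite{CF95,DJ13}. They are monotone, and converge by the theory of \cite{BS91} even if the diffusion degenerates.

Picarelli and Reisinger \cite{PRprob} proposed to draw the steps from a Gau{\ss}-Hermite rule with $M$ nodes. For Lipschitz Markovian data they compared the value $v$ with its approximation $V$ on a time grid of size $h$, and obtained
\begin{equation}\label{eq:old}
-Ch^{(M-1)/2M}\le v-V\le Ch^{1/4}.
\end{equation}
The left side comes from Krylov's method of shaking the coefficients \cite{K00}; see also \cite{BJ07}. The right side comes from the estimate for piecewise constant policies in \cite{JPR19}. In \cite{PRdual}, which is our starting point, they used convex duality to replace the right side by a computable quantity in optimal investment problems. Their analysis of the scheme does not cover stochastic coefficients, and it leaves open what order $M$ nodes really deliver.

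Beyond terminal and integral payoffs, the bounds known to us do not exceed order $1/4$. This order is obtained in \cite{BPZ15} for problems with a running maximum cost, and in \cite{BCLR26} for path-dependent McKean-Vlasov problems with Gaussian steps. Dolinsky \cite{D12} obtained order $1/8$ for random walk approximations of path-dependent $G$-expectations, and Tan \cite{T14} the same order for a related scheme. In the absence of control, the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT} keeps walk and Brownian motion within $O(\sqrt h\log(1/h))$ of each other. That coupling looks into the future, so it does not transport strategies; see \cite{BBPSZ} for estimates which allow a small time delay.

We show that, for payoffs depending on the path, the worst-case order is neither $(M-1)/2M$ nor $1/2$. If the steps have the Gaussian moments of all degrees below $q\ge3$, but not of degree $q$, the relevant exponent is
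\begin{equation}\label{eq:gamma}
\gamma_q:=\frac{q-2}{2\,(q-2+2^{2-q})}.
\end{equation}
The Gau{\ss}-Hermite rule has $q=2M$. For $M=2,3,4$ this gives $4/9$, $32/65$ and $192/385$, whereas the left side of \eqref{eq:old} has $1/4$, $1/3$ and $3/8$.

There are two main results. Theorem \ref{teo:main} assumes bounded coefficients, Lipschitz in the path and $1/2$-H\"older in time. It states that for $\beta<\gamma_q$, any $m$ and small $h$,
\begin{equation}\label{eq:intro}
V(g)\le v(g^{h^\beta})+h^m\qquad\text{and}\qquad v(g)\le V(g^{h^\beta})+h^m
\end{equation}
for all Borel payoffs $0\le g\le1$, where $g^\delta$ is the supremum of $g$ over uniform balls of radius $\delta$. Thus the whole error is accounted for by a small displacement of the state. For bounded Lipschitz payoffs, both exponents in \eqref{eq:old} are replaced by $\beta$, without convexity. Since $g$ may be discontinuous, \eqref{eq:intro} also gives estimates for state constraints and for bounded monotone utilities.

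Theorem \ref{teo:sharp} shows that no exponent above $\gamma_q$ is valid in all dimensions. The payoff in the counterexample is $\min_t\psi(t,X_t)$, so the problem is Markovian after adding one state variable. The dimension depends on the exponent to be excluded, and $\psi$ depends on $h$, with Lipschitz and H\"older constants equal to one.

The proof of \eqref{eq:intro} starts, like Krylov's, from a shaken problem and a mollification. The usual argument then discards the amount by which the dynamic programming inequality is strict, and bounds the derivatives of order $q$ by their supremum. We keep that amount and show that it controls these derivatives along the controlled chain, in the directions in which the chain diffuses. This is the martingale inequality of Proposition \ref{prop:core}. Each differentiation takes a square root, which explains the power of two in \eqref{eq:gamma}.

Section \ref{sec:setting} contains the assumptions. Section \ref{sec:scheme} describes the scheme and its shaken version. The error estimates and their applications are in Section \ref{sec:error}, and their sharpness is proved in Section \ref{sec:sharp}. Section \ref{sec:concl} lists what is not settled here. The mollifier is constructed in Appendix \ref{app}.

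\section{Main assumptions and preliminary results}\label{sec:setting}

We normalise the horizon to $1$. Let $B$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $\cC=C([0,1];\R^n)$ carry the uniform norm. For a progressively measurable control $\alpha$ with values in $A$, consider
\begin{equation}\label{eq:SDE}
\mathrm dX_t=b(t,X,\alpha_t)\dd t+\sigma(t,X,\alpha_t)\dd B_t,\qquad X_0=\bar x .
\end{equation}
Writing $\varphi=(b,\sigma)$, we assume:
\begin{itemize}
\item[\bf(H1)] $A$ is a compact metric space, $\varphi:[0,1]\times\cC\times A\to\R^n\times\R^{n\times d}$ is continuous, and $|\varphi|\le K$ for some $K\ge1$.
\item[\bf(H2)] For all $s,t\in[0,1]$, $x,y\in\cC$ and $a\in A$,
\[
|\varphi(t,x,a)-\varphi(s,y,a)|\le K\big(|t-s|^{1/2}+\|x_{\cdot\wedge t}-y_{\cdot\wedge s}\|\big).
\]
\end{itemize}
Equation \eqref{eq:SDE} then has a unique strong solution. A \emph{payoff} is a Borel function $g:\cC\to[0,1]$. We set
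\[
v(g):=\sup_\alpha\E[g(X)],\qquad g^\delta(x):=\sup\{g(y):\|y-x\|<\delta\}.
\]
The function $g^\delta$ is lower semicontinuous, hence a payoff, and $(g^\delta)^\delta\le g^{2\delta}$.

It is convenient to treat all derivatives of a mollified function together. Let $\cH$ be the Hilbert space of power series $f(y)=\sum_{\mathbf j}f_{\mathbf j}\,y^{\mathbf j}/\mathbf j!$ on $\R^n$, indexed by multi-indices, with $\|f\|^2:=\sum_{\mathbf j}f_{\mathbf j}^2<\infty$. The partial derivatives $\partial=(\partial_1,\dots,\partial_n)^\top$ are commuting contractions of $\cH$. Moreover $|f(0)|\le\|f\|$ and $e^{z\cdot\partial}f=f(\cdot+z)$. For $j\ge1$ and a positive semidefinite matrix $Q$, define the Hilbert seminorm
\[
\|f\|_{j,Q}:=\big\|(Q^{1/2}\partial)^{\otimes j}f\big\|=\big\langle\partial^{\otimes j}f,\,Q^{\otimes j}\partial^{\otimes j}f\big\rangle^{1/2},
\]
computed in $(\R^n)^{\otimes j}\otimes\cH$. It is nondecreasing in $Q$, and each $\partial_i$ is a contraction for it. For a vector of elements of $\cH$, we take the Euclidean norm of the seminorms of its components.

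The following lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:kernel}
For every $p>n$ there are a constant $C$ and a smooth even probability density $\rho$ on $\R^n$ such that $\rho(z)\le C(1+|z|)^{-p}$ and $|\partial^{\mathbf j}\rho|\le C2^{-|\mathbf j|}\rho$ for all $\mathbf j$.
\end{lem}

\section{The numerical scheme}\label{sec:scheme}

\subsection{Description of the scheme}
Let $\cN$ be the standard Gaussian law on $\R^d$. We fix an integer $q\ge3$ and a law $\nu$ such that:
\begin{itemize}
\item[\bf(H3)] $\nu$ is a compactly supported probability measure on $\R^d$, and it agrees with $\cN$ on polynomials of degree less than $q$.
\end{itemize}
The tensor product of $M$-point Gau{\ss}-Hermite rules satisfies (H3) with $q=2M$.

Let $h=1/N$ and $t_k=kh$. We identify $(x_0,\dots,x_k)$ with its linear interpolation, kept constant after $t_k$. For $\lambda\in\{\nu,\cN\}$ and independent $\xi_1,\dots,\xi_N$ of law $\lambda$, define
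\begin{equation}\label{eq:chain}
\widehat X_{k+1}=\widehat X_k+h\,b(t_k,\widehat X,\alpha_k)+\sqrt h\,\sigma(t_k,\widehat X,\alpha_k)\,\xi_{k+1},\qquad\widehat X_0=\bar x,
\end{equation}
where $\alpha_k$ is an $A$-valued Borel function of $\xi_1,\dots,\xi_k$. Put
\[
V^\lambda(g):=\sup_\alpha\E[g(\widehat X)],\qquad V:=V^\nu .
\]
For Markovian data and a Gau{\ss}-Hermite rule, $V$ is the semi-discrete scheme of \cite{PRprob,PRdual}. We do not consider spatial interpolation.

Until the end of Section \ref{sec:error} we fix $m\ge1$ and $0<\beta<\beta'<\beta''<\gamma_q$, and set
\[
\delta=h^\beta,\qquad R=h^{\beta'},\qquad r=h^{\beta''},\qquad\eps=\sqrt h/r,\qquad\iota=h^{m+2}.
\]
Each of $R/\delta$, $r/R$ and $\eps$ is a positive power of $h$. The number $N$ is assumed large. How large, and the constants $c,C>0$, depend only on $n,d,K,\nu,q,m$ and the three exponents. An event has \emph{overwhelming probability} if its complement has probability $O(h^p)$ for every $p$.

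Choose $\rho$ in Lemma \ref{lem:kernel} with $p$ so large that its mass outside the ball of radius $R/(4r)$ is at most $\iota/2$. For a bounded Borel function $F$ and $x\in\R^n$, let
\[
(J_xF)(y):=\int F(x+rz)\rho(y-z)\dd z .
\]
The bounds on the derivatives of $\rho$ show that $J_xF\in\cH$, with
\begin{equation}\label{eq:J}
\|J_xF\|\le C\,(J_x|F|)(0),\qquad J_{x+rz}F=e^{z\cdot\partial}J_xF .
\end{equation}
Consequently,
\begin{equation}\label{eq:pos}
c\,\|J_xF\|\le(J_xF)(0)+\iota\qquad\text{if $|F|\le1$ everywhere and $F\ge0$ within distance $R/4$ of $x$.}
\end{equation}

\subsection{The shaken scheme}
Fix a payoff $g$ and $\lambda'\in\{\nu,\cN\}$. The function
\[
g_R(x):=\sup_{y\in\cC}\big\{g(y)-(\|x-y\|/R-1)^+\big\}
\]
is Lipschitz and satisfies $0\le g_R\le g^{2R}$. Moreover $g_R(x)\ge g(y)$ when $\|x-y\|\le R$. Let $W_N=g_R$ and, for $x=(x_0,\dots,x_k)$,
\[
W_k(x):=\max_{(\tilde b,\tilde\sigma)}\int W_{k+1}\big(x,\,x_k+h\tilde b+\sqrt h\,\tilde\sigma z\big)\,\lambda'(\mathrm dz),
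\]
where $(\tilde b,\tilde\sigma)=\varphi(t_k,x,a)+e$ with $a\in A$ and $|e|\le3KR$. These functions are continuous with values in $[0,1]$, and Borel maximisers exist. For a reference path $\omega\in\cC$, define
\begin{equation}\label{eq:field}
u_k(y):=\min\big\{W_k(x_0,\dots,x_{k-1},y):\ |x_i-\omega(t_i)|\le R/2\text{ for }i<k\big\}.
\end{equation}
This is continuous in $(\omega,y)$. It involves $\omega$ only up to time $t_{k-1}$.

\begin{lem}\label{lem:field}
Suppose that $\omega$ is within $R/4$ of its linear interpolation on the grid.
\begin{itemize}
\item[(i)] If $|y-\omega(t_k)|\le R/2$ and $|(\tilde b,\tilde\sigma)-\varphi(t_k,\omega,a)|\le2KR$ for some $a\in A$, then
\[
u_k(y)\ge\int u_{k+1}(y+h\tilde b+\sqrt h\,\tilde\sigma z)\,\lambda'(\mathrm dz).
\]
\item[(ii)] If $t_k\le R^2$ and $\omega(t_0),\dots,\omega(t_{k-1}),y$ are within $R$ of $\bar x$, then $u_k(y)\le V^{\lambda'}(g^\delta)+\iota$.
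\item[(iii)] If $1-t_k\le3rR$ and $|y-\omega(t)|\le R/2$ for $t\in[t_k,1]$, then $u_k(y)\ge g(\omega)-\iota$. For $k=N$ the term $\iota$ can be omitted.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $x=(x_0,\dots,x_{k-1},y)$ attain the minimum in \eqref{eq:field}. It is within $R$ of $\omega$ on $[0,t_k]$, so $(\tilde b,\tilde\sigma)$ is admissible in the definition of $W_k(x)$. Also $W_{k+1}(x,\cdot)\ge u_{k+1}$.

(ii) Start the optimal shaken chain $X'$ at time $t_k$ from $(\omega(t_0),\dots,\omega(t_{k-1}),y)$. Run \eqref{eq:chain} with any constant control before $t_k$, and with the noise and the $A$-valued control of $X'$ afterwards. The Burkholder and Gronwall inequalities give $\E\|X'-\widehat X\|^p\le C_pR^p$ for all $p\ge2$. Hence $g_R(X')\le g^\delta(\widehat X)$ with overwhelming probability.

(iii) Continue a minimiser in \eqref{eq:field} with a constant control and $e=0$. Since $\sqrt{rR}/R$ is a positive power of $h$, the continuation stays within $R/4$ of $y$ with overwhelming probability. The whole path is then within $R$ of $\omega$, so that $g_R$ is at least $g(\omega)$ on it.
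\end{proof}

\section{Two-sided error estimates}\label{sec:error}

\subsection{A martingale inequality}
Let $(\cF_k)_{k\le N}$ be a filtration, $\E_k=\E[\,\cdot\,|\cF_k]$ and $\Delta f_k=f_{k+1}-f_k$. In this subsection, $a\lesssim b$ means $a\le C(\log N)^Cb$, where $C$ is deterministic and depends only on $n,d,q,K$ and the constants $K_0,m_0$ below.

\begin{prop}\label{prop:core}
Let $N^{-1/2}\le\eps\le1$ and $\mathsf B>0$. Let $f_k\in\cH$, $\sigma_k\in\R^{n\times d}$ and $\eta_k\ge0$ be adapted, with $\|f_k\|\le N^{m_0}\mathsf B$ and $|\sigma_k|\le K$. Assume that
\begin{equation}\label{eq:budget}
\E\|\partial f_N\|+\E\sum_{k<N}\big(\|\E_k\Delta f_k\|+\eta_k\big)\le\mathsf B,
\end{equation}
and that, for $1\le j<q$ and every bounded $\cF_k$-measurable $Q\ge0$,
\begin{equation}\label{eq:nondeg}
\eps\,\|\sigma_k^\top\partial f_k\|_{j,Q}\le K_0\,\E_k\|\Delta f_k\|_{j,Q}+|Q|^{j/2}\eta_k .
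\end{equation}
Then
\[
\E\sum_{k<N}\|f_k\|_{q,\sigma_k\sigma_k^\top}\lesssim\mathsf B\,\eps^{-2}(N\eps^2)^{2^{1-q}}.
\]
\end{prop}

By homogeneity we take $\mathsf B=1$. The idea is that a semimartingale of size $a$, whose drift has total variation one, has quadratic variation of order at most $a$. By \eqref{eq:nondeg}, this bounds the next derivative in the direction $\sigma_k$. The difficulty in iterating is that $\sigma_k$ may change arbitrarily from step to step. We therefore enclose these directions in ellipsoids which change rarely.

Call an adapted random set $G\subset\{0,\dots,N-1\}$ \emph{$(j,a)$-flat} if the following objects exist. There are stopping times $\tau_0,\tau_1,\dots$, strictly increasing until they reach $N$, with $G\subset[\tau_0,N)$. There are also positive definite $\cF_{\tau_i}$-measurable matrices $Q_i$, with $|Q_i|\lesssim1$, such that
\begin{gather}
\sigma_k\sigma_k^\top\le Q_i\quad\text{and}\quad\|f_k\|_{j,Q_i}\lesssim a\qquad\text{for }k\in G\cap[\tau_i,\tau_{i+1}),\label{eq:F1}\\
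\E\sum_{i:\,\tau_i<N}\big(a+\|f_{\tau_{i+1}}\|_{j,Q_i}\big)\lesssim1.\label{eq:F2}
\end{gather}
We call the intervals $[\tau_i,\tau_{i+1})$ \emph{epochs}. Within an epoch we write $Q$ for $Q_i$, also at its right endpoint.

\begin{lem}\label{lem:step}
Let $G$ be $(j,a)$-flat, with $1\le j<q$, and let $N^{-1}\le a'\le a$. Then the set
\[
G':=\{k\in G:\ \|\sigma_k^\top\partial f_k\|_{j,Q}\le a'\}
\]
is $(j+1,a')$-flat, and $\E\,\#(G\setminus G')\lesssim a/(\eps a')^2$.
\end{lem}

\begin{proof}
\emph{Step 1: the discarded times.} Choose $\bar a$ with $a\le\bar a\lesssim a$ and $\|f_k\|_{j,Q}\le\bar a$ on $G$. The function $\Psi(f)=(\bar a^2+\|f\|_{j,Q}^2)^{1/2}$ is convex and $1$-Lipschitz for $\|\cdot\|_{j,Q}$. Where $\|f\|_{j,Q}\le2\bar a$, its second derivative in a direction $w$ is at least $\|w\|_{j,Q}^2/(12\bar a)$. Together with convexity along rays, this gives
\[
\Psi(f+w)-\Psi(f)-\Psi'(f)w\ge\tfrac1{24}\,\theta(\|w\|_{j,Q})\quad\text{if }\|f\|_{j,Q}\le\bar a,\qquad\text{where }\theta(s):=\frac{s^2}{\bar a+s}.
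\]
The left side is nonnegative for every $f$. Take $f=f_k$ and $w=\Delta f_k$, and sum over all epochs. Since $\theta$ is convex, \eqref{eq:budget} and \eqref{eq:F2} yield
\[
\E\sum_{k\in G}\theta\big(\E_k\|\Delta f_k\|_{j,Q}\big)\lesssim1 .
\]
If $k\in G\setminus G'$, then \eqref{eq:nondeg} shows that either $\eta_k\gtrsim\eps a'$ or the $k$-th term of this sum is $\gtrsim(\eps a')^2/a$. As $\eps a'\le a$, the bound on $\E\,\#(G\setminus G')$ follows.

\smallskip
\emph{Step 2: two matrix inequalities.} Within an epoch, define $H_k:\R^n\to(\R^n)^{\otimes j}\otimes\cH$ by
\[
H_kw=(w\cdot Q^{1/2}\partial)(Q^{1/2}\partial)^{\otimes j}f_k .
\]
Let $H_k=O_k[H_k]$ be its polar decomposition, with $[H_k]=(H_k^*H_k)^{1/2}$. Its nuclear norm $\|H_k\|_*=\tr[H_k]$ satisfies $\|H_k\|_*\lesssim\|f_k\|_{j,Q}$. We first claim that, for $\Gamma\ge0$ with $|\Gamma|\lesssim1$,
\begin{equation}\label{eq:sym}
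\|f_k\|_{j+1,\,Q^{1/2}\Gamma Q^{1/2}}\lesssim\tr(\Gamma[H_k]).
\end{equation}
Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $[H_k]$, with eigenvalues $s_1,\dots,s_n$. Write $(Q^{1/2}\partial)^{\otimes(j+1)}f_k=\sum_{l,l'}w_l\otimes w_{l'}\otimes T_{ll'}$. This tensor is symmetric, so $\|T_{ll'}\|\le\min(s_l,s_{l'})\le\sqrt{s_ls_{l'}}$. The left side of \eqref{eq:sym} is therefore at most
\[
|\Gamma|^{(j-1)/2}\Big(\sum_l\sqrt{s_l}\,|\Gamma^{1/2}w_l|\Big)^2\le n|\Gamma|^{(j-1)/2}\tr(\Gamma[H_k]).
\]

Next, let $0\le\Sigma\le I$ and $C_s=O_s(I-\Sigma)$. With the Hilbert-Schmidt product, we claim that
\begin{equation}\label{eq:persist}
\tfrac12\tr(\Sigma[H_t])\le\tr(\Sigma[H_s])+\|H_t\|_*-\|H_s\|_*-\langle C_s,H_t-H_s\rangle .
\end{equation}
Indeed, $\langle C_s,H_s\rangle=\|H_s\|_*-\tr(\Sigma[H_s])$. Since $C_s^*C_s\le I-\Sigma$, we also have
\[
\langle C_s,H_t\rangle=\big\langle C_s[H_t]^{1/2},O_t[H_t]^{1/2}\big\rangle\le\tfrac12\tr\big((I-\Sigma)[H_t]\big)+\tfrac12\tr[H_t].
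\]
Combining the two relations gives \eqref{eq:persist}.

\smallskip
\emph{Step 3: the new ellipsoids.} For $k\in G'$, put $\Sigma_k=Q^{-1/2}\sigma_k\sigma_k^\top Q^{-1/2}$. By \eqref{eq:F1} and the Cauchy-Schwarz inequality,
\[
0\le\Sigma_k\le I,\qquad\tr(\Sigma_k[H_k])\le\sqrt n\,\|\sigma_k^\top\partial f_k\|_{j,Q}\le\sqrt n\,a'.
\]
Let $\Gamma_\circ=N^{-m_0-2}I$, so that $\tr(\Gamma_\circ[H_k])\le a'$ at all times. Given a threshold $a^*\ge a'$, we divide each epoch into \emph{phases} and define matrices $\Gamma_k$ by performing two operations at each time $k$.
\begin{enumerate}
\item If $k$ begins the epoch, or if $\tr(\Gamma_{k-1}[H_k])>a^*$, begin a new phase and set $\Gamma=\Gamma_\circ$. Otherwise set $\Gamma=\Gamma_{k-1}$.
\item If $k\in G'$ and $\Sigma_k\not\le\Gamma$, call $k$ an \emph{insertion} and set $\Gamma_k=\Gamma+\Sigma_k$. Otherwise set $\Gamma_k=\Gamma$.
\end{enumerate}
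Insertions are counted by a determinant argument familiar from online learning \cite{APS11}. Each of them at least doubles the determinant, so $l$ insertions in one phase imply $2^l\det\Gamma_\circ\le(l+1)^n$. Hence a phase has at most $l^*\le C\log N$ insertions, whatever the value of $a^*$, and $|\Gamma_k|\lesssim1$. We choose $a^*=2(1+2\sqrt n\,l^*)a'$.

Let $\mathsf P\le N$ be the number of phases. Let $\mathsf T$ be the sum of $\tr(\Gamma_{t-1}[H_t])$ over their right endpoints $t$. For $k\ge\tau_0$, define
\[
\pi_k:=\E_k\|H_{k+1}\|_*-\|H_k\|_*+\|\E_k\Delta H_k\|_*\ge0 .
\]
Telescoping in each epoch, \eqref{eq:budget} and \eqref{eq:F2} give $\E\sum_k\pi_k\lesssim1$.

Apply \eqref{eq:persist} to each insertion $s$, with $\Sigma=\Sigma_s$ and with $t$ the right endpoint of its phase. Write the last three terms as a sum of increments over $s\le k<t$. The event that $s$ is an insertion and $s\le k<t$ belongs to $\cF_k$. As $C_s$ is a contraction, the $k$-th increment has conditional expectation at most $\pi_k$. Each $k$ occurs for at most $l^*$ insertions. Therefore
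\[
\E\mathsf T\le\tfrac12a^*\,\E\mathsf P+2l^*\,\E\sum_k\pi_k .
\]
On the other hand, every phase except the last one of its epoch contributes more than $a^*$ to $\mathsf T$. By \eqref{eq:F2}, the expected number of epochs is $\lesssim1/a\le1/a'$. It follows that
\begin{equation}\label{eq:phases}
a^*\,\E\mathsf P+\E\mathsf T\lesssim1 .
\end{equation}

Start a new epoch at every time $k$ which begins a phase or is an insertion, and give it the matrix $Q^{1/2}\Gamma_kQ^{1/2}$. For $k\in G'$ we have $\Sigma_k\le\Gamma_k$ and $\tr(\Gamma_k[H_k])\le a^*+\sqrt n\,a'$. With \eqref{eq:sym}, this proves \eqref{eq:F1} for $(j+1,a')$. There are at most $(l^*+1)\mathsf P$ new epochs. At the right endpoint $t$ of each of them, either a phase ends or $\tr(\Gamma_{t-1}[H_t])\le a^*$. Thus \eqref{eq:sym} and \eqref{eq:phases} prove \eqref{eq:F2} for $(j+1,a')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
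For $a_1\in\{1,2,4,\dots\}$, let $G_1=\{k<N:a_1/2<\|\partial f_k\|\le a_1\}$, where the lower restriction is dropped if $a_1=1$. Only $O(\log N)$ values of $a_1$ occur, so it suffices to estimate the sum over one such set. We have
\[
\|\partial f_k\|\le\E_k\Big[\|\partial f_N\|+\sqrt n\sum_{l<N}\|\E_l\Delta f_l\|\Big],
\]
so Doob's inequality gives $\P(G_1\ne\emptyset)\le C/a_1$. Hence $\E\,\#G_1\le CN/a_1$. Moreover $G_1$ is $(1,a_1)$-flat, with $Q=K^2I$ and a single epoch starting at $\min G_1$.

For $1\le u\le N$, put $a_j=a_1u^{2^{1-j}-1}$. Then $a_j\ge N^{-1}$ and $a_j/a_{j+1}^2=u/a_1$. Applying Lemma \ref{lem:step} $q-1$ times gives a $(q,a_q)$-flat set $G_q\subset G_1$ with $\E\,\#(G_1\setminus G_q)\lesssim u/(a_1\eps^2)$.

Write $Y_k=\|f_k\|_{q,\sigma_k\sigma_k^\top}$ and $\vartheta=2^{1-q}$. By \eqref{eq:F1} there is $\bar C\lesssim1$ such that $y(u)=\bar Ca_1u^{\vartheta-1}$ satisfies
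\[
Y_k\le y(1)\ \text{ on }G_1,\qquad\E\,\#\{k\in G_1:Y_k>y(u)\}\lesssim\frac{u}{a_1\eps^2}.
\]
Let $u_0$ be the largest power of two not exceeding $N\eps^2$. Summing over the dyadic levels gives
\[
\E\sum_{k\in G_1}Y_k\lesssim y(u_0)\frac N{a_1}+\sum_{u=2,4,\dots,u_0}y(u/2)\frac{u}{a_1\eps^2}\lesssim\eps^{-2}(N\eps^2)^\vartheta.\qedhere
\]
\end{proof}

\subsection{Changing the law of the increments}

\begin{prop}\label{prop:swap}
Assume (H1) to (H3), and let $\{\lambda,\lambda'\}=\{\nu,\cN\}$. Then $V^\lambda(g)\le V^{\lambda'}(g^\delta)+h^m$ for every payoff $g$.
\end{prop}

\begin{proof}
Fix a controlled chain \eqref{eq:chain} with increments of law $\lambda$, and let $b_k,\sigma_k$ be its coefficients. Define $u_k$ by \eqref{eq:field} with $\omega=\widehat X$. The objects
\[
f_k=J_{\widehat X_k}u_k,\qquad\phi_k=J_{\widehat X_k+hb_k}u_{k+1},\qquad D_k=\eps\,\sigma_k^\top\partial
\]
are functions of $\xi_1,\dots,\xi_k$. The components of $D_k$ are operators of norm $O(\eps)$, and \eqref{eq:J} gives $f_{k+1}=e^{\xi_{k+1}\cdot D_k}\phi_k$. Put
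\[
\Theta_k=\int e^{z\cdot D_k}\lambda(\mathrm dz),\qquad\Theta'_k=\int e^{z\cdot D_k}\lambda'(\mathrm dz),\qquad e_k=f_k-\Theta_k'\phi_k,\qquad d_k=(\Theta_k-\Theta'_k)\phi_k
\]
for $k<N$, and $e_N=f_N-g(\widehat X)$. Then $\E_k\Delta f_k=d_k-e_k$. Let
\[
\mathsf S=\E\sum_{k\le N}\|e_k\|,\qquad\mathsf D=\E\sum_{k<N}\|d_k\| .
\]
By Lemma \ref{lem:field}(i) and (iii), inequality \eqref{eq:pos} applies to every $e_k$. Evaluating at $0$ and telescoping, we obtain
\begin{equation}\label{eq:tele}
c\,\mathsf S-(N+1)\iota\le\E\sum_{k\le N}e_k(0)\le f_0(0)-\E[g(\widehat X)]+\mathsf D .
\end{equation}
We show that $\mathsf D$ is small compared with $\mathsf S$.

By (H3), the power series of $\Theta_k-\Theta_k'$ has no terms of degree below $q$. Also $\phi_k=(\Theta'_k)^{-1}(f_k-e_k)$, where $\Theta'_k=I+O(\eps^2)$ commutes with $\partial$. Hence
\begin{equation}\label{eq:dk}
\|d_k\|\le C\eps^q\big(\|f_k\|_{q,\sigma_k\sigma_k^\top}+\|e_k\|\big).
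\end{equation}

To check \eqref{eq:nondeg}, choose $\chi:\R^d\to\R^d$, bounded on the support of $\lambda$, with $\int\chi\dd\lambda=0$ and $\int\chi(z)z^\top\lambda(\mathrm dz)=I$. One can take $\chi(z)=z$ for $\nu$, and $\chi_i(z)=\sqrt{\pi/2}\,\operatorname{sign}z_i$ for $\cN$. Then
\[
\E_k[\chi(\xi_{k+1})\Delta f_k]=D_k\phi_k+\sum_{l\ge2}\frac1{l!}\int\chi(z)(z\cdot D_k)^l\phi_k\,\lambda(\mathrm dz).
\]
In the seminorm $\|\cdot\|_{j,Q}$, the last sum is at most $C\eps\|D_k\phi_k\|_{j,Q}$. Therefore $\|D_k\phi_k\|_{j,Q}\le C\E_k\|\Delta f_k\|_{j,Q}$. Since $D_kf_k=\Theta_k'D_k\phi_k+D_ke_k$, condition \eqref{eq:nondeg} holds with $\eta_k=C\|e_k\|$.

As $\partial f_N=\partial e_N$ and $\|f_k\|\le C$, Proposition \ref{prop:core} applies with $\mathsf B=C(\mathsf S+\mathsf D)+\iota$ and $m_0=m+3$. With \eqref{eq:dk}, it gives
\[
\mathsf D\le C(\log N)^C\,\eps^{q-2}(N\eps^2)^{2^{1-q}}(\mathsf S+\mathsf D+\iota).
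\]
Now
\begin{equation}\label{eq:balance}
\eps^{q-2}(N\eps^2)^{2^{1-q}}=h^{(q-2)/2}\,r^{-(q-2+2^{2-q})},
\end{equation}
which is a positive power of $h$ because $\beta''<\gamma_q$. Thus $\mathsf D\le c\,\mathsf S+\iota$ for large $N$, and \eqref{eq:tele} gives $\E[g(\widehat X)]\le f_0(0)+(N+2)\iota$. Finally, $f_0(0)\le V^{\lambda'}(g^\delta)+2\iota$ by Lemma \ref{lem:field}(ii).
\end{proof}

\subsection{Passing to continuous time}
The following auxiliary step uses the same shaken scheme, mollified also in time.

\begin{prop}\label{prop:time}
Assume (H1) and (H2). For every payoff $g$,
\[
V^\cN(g)\le v(g^\delta)+h^m\qquad\text{and}\qquad v(g)\le V^\cN(g^\delta)+h^m .
\]
\end{prop}

\begin{proof}
For the first inequality, realise $\sqrt h\,\xi_{k+1}$ as $B_{t_{k+1}}-B_{t_k}$ and use $\alpha_k$ on $[t_k,t_{k+1})$ in \eqref{eq:SDE}. The standard strong estimate for the Euler scheme gives $\E\|X-\widehat X\|^p\le C_pR^p$ for all $p$, since $\beta'<1/2$. Hence $\|X-\widehat X\|<\delta$ with overwhelming probability.

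For the second, fix a solution $X$ of \eqref{eq:SDE}, with coefficients $b_s,\sigma_s$, and let $\ell=rR$. Let $\Omega_0$ be the event that $|X_s-X_t|\le R/4$ whenever $|s-t|\le3\ell$. It has overwhelming probability. Define $u_k$ with $\omega=X$ and $\lambda'=\cN$, and put
\[
F_j(t,y)=u_{\lfloor t/h\rfloor}(y)\ \text{ for }0\le t<t_{j+1},\qquad F_j(t,y)=0\ \text{ otherwise}.
\]
This function is known at time $t_j$. We use $\cH$ and $\rho$ in $n+1$ variables, and define $J_{(t,x)}F$ by mollifying $(z_0,z)\mapsto F(t+r^2z_0,x+rz)$. Then \eqref{eq:pos} holds when $F\ge0$ within $\ell/4$ of $t$ and within $R/4$ of $x$. Set $\Phi_j(s,x)=(J_{(s-\ell,x)}F_j)(0)$.

Let $t_{j_0}$ be the first grid time after $2\ell$, and let $j\ge j_0$ and $s\in[t_j,t_{j+1}]$. By It\^o's formula, the drift of $\Phi_j(s,X_s)$ is $h^{-1}(\mathsf Af)(0)$, where
\[
f=J_{(s-\ell,X_s)}F_j,\qquad\mathsf A=\eps^2\big(\partial_0+r\,b_s\cdot\partial+\tfrac12\,\partial^\top\sigma_s\sigma_s^\top\partial\big).
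\]
The element $w=f-e^{\mathsf A}f$ is the mollification of
\[
F_j(t,y)-\int F_j(t+h,\,y+hb_s+\sqrt h\,\sigma_sz)\,\cN(\mathrm dz).
\]
On $\Omega_0$, (H2) and Lemma \ref{lem:field}(i) show that this function is nonnegative for $|t-s+\ell|\le\ell/4$ and $|y-X_s|\le R/4$. Hence $w(0)\ge c\|w\|-\iota$. The function $z/(e^z-1)$ is analytic near $0$ with value $1$, and $\|\mathsf A\|\le C\eps^2$. Therefore, on $\Omega_0$,
\[
(\mathsf Af)(0)\le-w(0)+C\eps^2\|w\|\le\iota .
\]
Outside $\Omega_0$ the drift is at most $CN$. Moreover $|\Phi_{j+1}-\Phi_j|(t_{j+1},\cdot)\le\iota$, because $F_{j+1}=F_j$ before $t_{j+1}$. Summing over $j$ gives
\[
\E[\Phi_{N-1}(1,X_1)]\le\E[\Phi_{j_0}(t_{j_0},X_{t_{j_0}})]+CN\iota .
\]
On $\Omega_0$, the variable on the left is at least $g(X)-2\iota$ by Lemma \ref{lem:field}(iii). The one on the right is at most $V^\cN(g^\delta)+2\iota$ by Lemma \ref{lem:field}(ii). This proves the claim.
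\end{proof}

\subsection{The main estimate and its consequences}

\begin{teo}\label{teo:main}
Assume (H1) to (H3), and let $0<\beta<\gamma_q$ and $m\ge1$. There is $N_0$, depending only on $n,d,K,\nu,q,\beta,m$, such that for $N\ge N_0$ and every Borel function $g:\cC\to[0,1]$,
\[
V(g)\le v(g^{h^\beta})+h^m\qquad\text{and}\qquad v(g)\le V(g^{h^\beta})+h^m .
\]
In particular, if $g$ has Lipschitz constant $L$, then $|v(g)-V(g)|\le Lh^\beta+h^m$.
\end{teo}

\begin{proof}
Combine Propositions \ref{prop:swap} and \ref{prop:time}, applied with slightly larger values of $\beta$ and $m$, and use $(g^\delta)^\delta\le g^{2\delta}$. For Lipschitz $g$ one has $g^\delta\le g+L\delta$.
\end{proof}

Our first application is to constraints which must hold almost surely. For a closed set $D$ containing $\bar x$, let $v_D$ and $V_D$ be the values over the controls which keep the whole path in $D$ with probability one. Let $D_\delta$ be the closed $\delta$-neighbourhood of $D$.

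\begin{cor}\label{cor:constraints}
Assume (H1) to (H3), and that $\varphi(\cdot,\cdot,a_0)=0$ for some $a_0\in A$. Let $g$ be a $1$-Lipschitz payoff and $\delta=h^\beta$, with $0<\beta<\gamma_q$. For large $N$, uniformly in $D$,
\[
V_D(g)\le v_{D_\delta}(g)+\delta\qquad\text{and}\qquad v_D(g)\le V_{D_\delta}(g)+\delta .
\]
Suppose in addition that $A$ is a convex subset of a Euclidean space containing $0$, that $\varphi$ is linear in $a$ and independent of the state, and that $D$ is convex with $\bar x$ in its interior. Then $|v_D(g)-V_D(g)|\le Ch^\beta$, where $C$ also depends on the distance from $\bar x$ to $\partial D$.
\end{cor}

\begin{proof}
Let $F$ and $F'$ be the sets of paths lying in $D$ and in $D_R$. Apply Theorem \ref{teo:main} with exponent $\beta'$ to $g\mathbf 1_F$, and note that $(g\mathbf 1_F)^R\le g\mathbf 1_{F'}+R$. Modify any control by switching to $a_0$ at the first time, or first grid time, at which the distance to $D$ is at least $2R$. The new path remains in $D_\delta$, since the steps of the chain are $O(\sqrt h)$. Its payoff is at least $g\mathbf 1_{F'}$ of the old path. This proves the first assertion.

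In the convex case, $D_\delta-\bar x\subset(1+C\delta)(D-\bar x)$. Dividing a control by $1+C\delta$ therefore turns a path in $D_\delta$ into a path in $D$, and changes the expected payoff by $O(\delta)$.
\end{proof}

We now return to optimal investment. Let $Y$ be an uncontrolled factor process of the form \eqref{eq:SDE}, for instance $Y=B$. Let the wealth satisfy
\begin{equation}\label{eq:wealth}
\mathrm dX_t=X_t\big(\mu(t,Y,\alpha_t)\dd t+\varsigma(t,Y,\alpha_t)\cdot\mathrm dB_t\big),\qquad X_0=x>0,
\end{equation}
where $(\mu,\varsigma)$ and the coefficients of $Y$ satisfy (H1) and (H2). Under these conditions, this includes the model of \cite{CL00} with stochastic coefficients. Discretise $Y$ by \eqref{eq:chain} and, as in \cite{PRdual}, the wealth by $\widehat X_{k+1}=\widehat X_k(1+h\mu_k+\sqrt h\,\varsigma_k\cdot\xi_{k+1})$. Denote by $v^U(x)$ and $V^U(x)$ the continuous and discrete maximal expected utilities of terminal wealth.

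\begin{cor}\label{cor:invest}
In this setting, assume (H3), and let $0<\beta<\gamma_q$ and $m\ge1$. For large $N$, every nondecreasing $U:(0,\infty)\to[0,1]$ and every $x>0$ satisfy
\[
v^U(xe^{-h^\beta})-h^m\le V^U(x)\le v^U(xe^{h^\beta})+h^m .
\]
If $U$ is also concave, then $|v^U(x)-V^U(x)|\le2h^\beta$.
\end{cor}

\begin{proof}
Apply Theorem \ref{teo:main} with exponent $\beta'$ to the state $(Y,\log X)$. For any control, $\log\widehat X_N$ differs from the Euler approximation of $\log X_1$ by
\[
-\frac h2\sum_k\big((\varsigma_k\cdot\xi_{k+1})^2-|\varsigma_k|^2\big)+O(\sqrt h).
\]
By Azuma's inequality, this is at most $R$ in absolute value with overwhelming probability. The first assertion follows because $U$ is monotone and the wealth is proportional to $x$. For concave $U$ one has $xU'(x)\le1$ almost everywhere, so $z\mapsto U(e^z)$ is $1$-Lipschitz.
\end{proof}

\begin{remark}
The dual problem in \cite[Section 4]{PRdual}, with a compact set of dual controls, also has the form \eqref{eq:wealth}. If $0\le U\le1$ is concave and nondecreasing, then so is $1-\widetilde U$, where $\widetilde U$ is the conjugate of $U$. Corollary \ref{cor:invest} thus applies to both problems. For such $U$ and compact $A$, the semi-discrete duality gap at time $0$ differs by at most $4h^\beta$ from the continuous-time gap caused by restricting the dual controls. When the latter vanishes, the gap decays faster than the rate $h^{(M-1)/2M}$ asked for in \cite[Section 4.4]{PRdual}. This does not account for the first order observed there numerically.
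\end{remark}

\section{Sharpness of the exponent}\label{sec:sharp}

Let $d=1$, and consider
\begin{equation}\label{eq:example}
\mathrm dX_t=\alpha_t\dd B_t,\qquad X_0=0,\qquad A=\{1\}\times[-1,1]^{n-1},\qquad g_\psi(x)=\min_{0\le t\le1}\psi(t,x_t),
\end{equation}
where
\begin{equation}\label{eq:psi}
0\le\psi\le1,\qquad|\psi(t,x)-\psi(s,y)|\le|x-y|+|t-s|^{1/2}.
\end{equation}
Assumptions (H1) and (H2) hold, and $g_\psi$ is $1$-Lipschitz.

\begin{teo}\label{teo:sharp}
Let $d=1$, assume (H3), and suppose that $\int z^q\dd\nu\ne\int z^q\dd\cN$. For every $\beta>\gamma_q$ there is a dimension $n$ with the following property. For all large $N$ there are functions $\psi_+$ and $\psi_-$ satisfying \eqref{eq:psi} such that, in problem \eqref{eq:example},
\[
V(g_{\psi_+})-v(g_{\psi_+})\ge\tfrac12h^\beta\qquad\text{and}\qquad v(g_{\psi_-})-V(g_{\psi_-})\ge\tfrac12h^\beta .
\]
\end{teo}

The Gau{\ss}-Hermite rule satisfies the hypothesis with $q=2M$, because the square of the $M$-th Hermite polynomial vanishes at its nodes. For a tensor rule with $d>1$, one uses only the first component of the noise.

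The proof involves two controllers. One has increments of law $\lambda$ and is called the \emph{leader}. The other has increments of law $\lambda'$ and is called the \emph{follower}. Here $\{\lambda,\lambda'\}=\{\nu,\cN\}$, and the law $\cN$ stands for the continuous-time problem observed on the grid. The leader hedges a polynomial of degree $q$ whose drift distinguishes the two laws. It keeps the derivatives of this polynomial small by occasional corrections, and stores the current polynomial in the remaining coordinates. A follower that stays close to the leader's possible states must hedge the same polynomials, and cannot.

\begin{proof}
We may assume $\beta<1/2$. Put $r=h^\beta$, and measure space in units of $r$ and time in units of $r^2$. The horizon becomes $T=r^{-2}$ and the time step becomes $\eps^2$, where $\eps=\sqrt h/r$ is a positive power of $h$. Unless stated otherwise, times are grid times. Let $L=\lceil N^\eta\rceil$, where $\eta>0$ will be chosen small in terms of $q$ and $\beta$. Exponents denoted by $C$ depend only on $q$.

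\smallskip
\emph{Step 1: polynomials with different drifts.} Define the heat polynomials $p_j$ (see \cite{RW59}) by $\sum_jp_j(t,x)z^j=e^{zx-z^2t/2}$. Every finite linear combination $P$ of them satisfies
\begin{equation}\label{eq:shift}
P(t+s,x+y)=\sum_{l\ge0}\partial_x^lP(t,x)\,p_l(s,y).
\end{equation}
Set $a_j=T^{2^{1-j}-1}$ for $1\le j\le q$, and let $\mathcal P=a_qp_q+\operatorname{span}(p_0,\dots,p_{q-1})$. If $\xi$ has law $\lambda$, then $p_l(\eps^2,\eps\xi)$ is centred for $1\le l<q$. For $P\in\mathcal P$ we therefore have
\[
\E[P(t+\eps^2,x+\eps\xi)]=P(t,x)+\mu\eps^2,\qquad\mu=\frac{a_q\eps^{q-2}}{q!}\int z^q\,(\lambda-\cN)(\mathrm dz).
\]
Let $\mu'$ be the corresponding number for $\lambda'$. By the identity \eqref{eq:balance} and $\beta>\gamma_q$,
\begin{equation}\label{eq:gain}
|\mu-\mu'|\,T=c\,\eps^{q-2}T^{2^{1-q}}=c\,N^\zeta\qquad\text{with }c>0\text{ and }\zeta>0 .
\end{equation}

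\smallskip
\emph{Step 2: the corrections.} Let $S$ be the first coordinate of the leader, a walk with steps $\eps\xi_k$. For $2\le j<q$, let $T_j$ be the largest number of the form $2^l\eps^2$ not exceeding $T^{2^{1-j}}$, and let $T_1=T$. Then $T_{q-1}$ divides $T_j$ for $j\ge2$, and
\begin{equation}\label{eq:scales}
a_{j+1}\sqrt{T_j}\le a_j,\qquad a_jT/T_j\le2 .
\end{equation}
Let $\tau_i=iT_{q-1}$, and let $I_i$ be the set of $j\in\{2,\dots,q-1\}$ for which $T_j$ divides $\tau_i$. Define $P_i\in\mathcal P$ by $P_0=a_qp_q$ and
\begin{equation}\label{eq:kick}
P_i(t,x)=P_{i-1}(t,x)-\sum_{j\in I_i}\partial_x^jP_{i-1}(\tau_i,S_{\tau_i})\,p_j(t-\tau_i,x-S_{\tau_i}).
\end{equation}
For $\tau_i\le t<\tau_{i+1}$, put $c_j(t)=\partial_x^jP_i(t,S_t)$. The correction \eqref{eq:kick} resets $c_j$ to zero for $j\in I_i$ and leaves the other $c_j$ unchanged. By \eqref{eq:scales}, the numbers $w_i=\sum_{j\in I_i}a_j$ have sum at most $2q$ over $0<\tau_i\le T$.

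We have $c_q=a_q$. For $1\le j<q$, formula \eqref{eq:shift} shows that between resets $c_j$ is a martingale started at zero, with increments $\sum_{l\ge1}c_{j+l}\,p_l(\eps^2,\eps\xi)$. It runs for a time at most $T_j$. Burkholder's inequality, \eqref{eq:scales} and downward induction on $j$ give
\[
\|c_j(t)\|_{L^p}\le C_pa_j\qquad(p\ge2),
\]
both before and after a reset. Likewise, $c_0(t)-\mu t-\sum_{s<t}c_1(s)\Delta S_s$ is a martingale whose increments have $L^p$ norm at most $C_p\eps^2a_2$. Its $L^p$ norm is therefore at most $C_p\eps^2a_2\sqrt N=C_p\eps$.

Choose $\eta$ so small that $3L^3\le T_{q-1}$. On an event $\Omega_0$ of overwhelming probability, the following hold at all times:
\begin{itemize}
\item[(a)] $|c_j|\le La_j$ for $1\le j\le q$, before and after resets;
\item[(b)] $|c_0(t)-\mu t-\sum_{s<t}c_1(s)\Delta S_s|\le1$;
\item[(c)] $|\Delta S_t|\le1$ and $|S_t-S_s|\le L|t-s|^{1/2}$;
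\item[(d)] $S$ oscillates by at least $10L$ on each interval $[\tau_i,\tau_i+L^3]\subset[0,T]$.
\end{itemize}
The first three follow from the moment bounds. For (d), split the interval into about $L$ independent pieces of length about $L^2$. By the central limit theorem, each has a displacement of at least $10L$ with probability bounded away from zero.

\smallskip
\emph{Step 3: the leader's strategy.} In its second coordinate, the leader uses the control $c_1/L$, truncated to $[-1,1]$. On $\Omega_0$, its state $X$ then satisfies
\begin{equation}\label{eq:hedge}
|c_0(t)-LX^2_t-\mu t|\le1 .
\end{equation}

On $\Omega_0$, the coefficients of $P_i$ in the basis $(p_j)$ are at most $N^C$, by \eqref{eq:shift}. Round those with $j<q$ to obtain $\overline P_i\in\mathcal P$, so finely that $\overline P_i-P_i$ and its $x$-derivatives are at most $N^{-2}$ for $|t|,|x|\le2N$. There are at most $N^C$ possible results. They can be encoded by $n_0=\lceil C/\eta\rceil$ digits modulo $L$, and $n_0$ does not depend on $N$. Unused codes are read as $P_0$, and a polynomial with larger coefficients is given an arbitrary code.

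Take $n=2+2n_0$, and divide the last $2n_0$ coordinates into two banks. A coordinate with value $y$ \emph{displays} the integer nearest to $y/10$, modulo $L$. From time $\tau_i$, the leader writes the code of $\overline P_i$ into bank $i\bmod2$. To write a digit $k$, it uses the control $1$ in the relevant coordinate until that coordinate is within $1$ of $10(k+L\Z)$, and the control $0$ afterwards. By (c) and (d), on $\Omega_0$:
\begin{itemize}
\item[(e)] during $[\tau_i+L^3,\tau_{i+2}]$, the coordinates of bank $i\bmod2$ are within $1$ of $10\Z$ and display $\overline P_i$.
\end{itemize}

Let $\mathcal K$ be the set of points $(t,X_t(\omega))$, with $t$ a grid time and $\omega\in\Omega_0$. In the rescaled variables, define
\[
\psi=r\,\big(1-\dist(\cdot,\mathcal K)\big)^+,
\]
where the distance is $|x-y|+|t-s|^{1/2}$. In the original variables, $\psi$ satisfies \eqref{eq:psi}. If $\lambda=\cN$, the leader holds its control constant between grid times. In both cases, the largest oscillation of its path within a step tends to zero in probability. Its expected payoff is therefore $(1-o(1))r$.

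\smallskip
\emph{Step 4: what the follower must do.} Let $Y$ be the state of the follower under an arbitrary control. Then $Y^1$ is a walk with increments of law $\lambda'$ scaled by $\eps$, the coordinate $Y^2$ is a martingale, and $\|\Delta Y_t\|_{L^p}\le C_p\eps$. Let $\mathcal S$ be the event that $\dist((t,Y_t),\mathcal K)<1$ and $|\Delta Y_t|\le1$ at all grid times. It suffices to show that $\P(\mathcal S)\to0$ uniformly in the control, since the follower's value is then $o(r)$.

Let $s_i$ be the first grid time after $\tau_i+2L^3$, and let $\Pi_i\in\mathcal P$ be the polynomial displayed by bank $i\bmod2$ of $Y_{s_i}$. On $\mathcal S$, each $t\in[s_i,s_{i+1}]\cap[0,T]$ has a \emph{witness}: a pair $(t',\omega)$ with $\omega\in\Omega_0$, $|t-t'|<1$ and $|Y_t-X_{t'}(\omega)|<1$. By (e), the coordinates of bank $i\bmod2$ of $Y$ stay within $2$ of $10\Z$ throughout this interval. Their steps are at most $1$, so the display does not change. Hence $\Pi_i=\overline P_i(\omega)$ for every such witness. At $t=s_{i+1}$, a single witness gives both $\Pi_i=\overline P_i(\omega)$ and $\Pi_{i+1}=\overline P_{i+1}(\omega)$.

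By (a), (c) and \eqref{eq:kick}, the polynomial $P_{i+1}-P_i$ and its $x$-derivatives are at most $L^Cw_{i+1}$ within distance $1$ of $(t',S_{t'})$, provided $|t'-\tau_{i+1}|\le3L^3$. We combine this with (a), \eqref{eq:shift} and \eqref{eq:hedge}. On $\mathcal S$, for $t\in[s_i,s_{i+1}]\cap[0,T]$, we obtain
\begin{gather}
|\partial_x^j\Pi_i(t,Y_t^1)|\le L^C\qquad(1\le j\le q),\label{eq:jets}\\
|\Pi_i(t,Y^1_t)-LY_t^2-\mu t|\le L^C,\label{eq:track}
\end{gather}
and, if $s_{i+1}\le T$,
\begin{equation}\label{eq:jump}
|(\Pi_{i+1}-\Pi_i)(s_{i+1},Y^1_{s_{i+1}})|\le L^Cw_{i+1}+2N^{-2}.
\end{equation}

\smallskip
\emph{Step 5: the follower fails.} Define a martingale $Z$ by $Z_{s_0}=0$ and, for $s_i\le t<s_{i+1}$,
\[
\Delta Z_t=\Pi_i(t+\eps^2,Y^1_{t+\eps^2})-\Pi_i(t,Y^1_t)-\mu'\eps^2-L\,\Delta Y_t^2 .
\]
Summing, and using \eqref{eq:track}, \eqref{eq:jump} and $\sum w_i\le2q$, we find that on $\mathcal S$
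\begin{equation}\label{eq:line}
|Z_t-(\mu-\mu')(t-s_0)|\le L^C\qquad(s_0\le t\le T),
\end{equation}
with a larger exponent $C$. Let $\theta$ be the first time from $s_0$ on at which \eqref{eq:jets} or \eqref{eq:line} fails, and let $\theta=T$ if there is none. Then $\theta=T$ on $\mathcal S$.

By \eqref{eq:shift} and \eqref{eq:jets}, $\|\mathbf 1_{\{t<\theta\}}\Delta Z_t\|_{L^p}\le C_p\eps L^C$. For large $p$, the expected maximum of these increments is at most $C_pN^{1/p}\eps L^C\le L^C$. Since $\E Z_\theta=0$ and \eqref{eq:line} holds before $\theta$, it follows that
\[
|\mu-\mu'|\,(T-s_0)\,\P(\mathcal S)\le|\mu-\mu'|\,\E[\theta-s_0]\le3L^C .
\]
By \eqref{eq:gain}, $\P(\mathcal S)=O(N^{C\eta-\zeta})$, which tends to zero if $\eta$ is small enough. Taking $\lambda=\nu$ gives $\psi_+$, and taking $\lambda=\cN$ gives $\psi_-$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

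Under (H1) and (H2), the number $(M-1)/(2M-2+4^{1-M})$ is the supremum of the orders that the $M$-point Gau{\ss}-Hermite scheme achieves in every dimension, uniformly over payoffs with given bound and Lipschitz constant. It is the same for errors of either sign. It is also the same for general path-dependent payoffs and for running minima of functions satisfying \eqref{eq:psi}. In particular, no fixed number of Gau{\ss}-Hermite nodes gives order $1/2$ for the latter class.

Several questions are not addressed by these results. We have not treated the endpoint $\beta=\gamma_q$, the best order in a given small dimension, or the order for a single payoff independent of $h$. The counterexample needs the payoff to monitor the state at all times, and it uses the H\"older dependence of $\psi$ on time. We therefore make no claim of sharpness for terminal payoffs, or for the convex and investment problems of Corollaries \ref{cor:constraints} and \ref{cor:invest}.

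\appendix

\section{Construction of the mollifier}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
The argument is a weighted form of Bernstein's inequality for band-limited functions. The weight $w(z)=(1+|z|)^{-p}$ satisfies
\[
(1+|y|)^{-p}w(z)\le w(z-y)\le(1+|y|)^pw(z).
\]
Take a nonzero even Schwartz function $\phi\ge0$ whose Fourier transform has compact support, and a Schwartz function $\chi$ with $\chi*\phi=\phi$. Then $\rho_0=\phi*w$ is bounded above and below by positive multiples of $w$. Since $\rho_0=\chi*\rho_0$, we have $\partial_i\partial^{\mathbf j}\rho_0=(\partial_i\chi)*\partial^{\mathbf j}\rho_0$. By induction,
\[
|\partial^{\mathbf j}\rho_0|\le C\,C_0^{|\mathbf j|}\rho_0,\qquad C_0=\max_i\int|\partial_i\chi(y)|(1+|y|)^p\dd y .
\]
It remains to normalise $z\mapsto\rho_0(z/(2C_0))$ to have integral one.
\end{proof}

\end{document}
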